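\documentclass[a4paper]{article}
\usepackage{geometry,amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\ep}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}

\begin{document}

\title{On Forward-Backward Stochastic Partial Differential Equations with H\"older Coefficients and Elliptic Noise:\\ Osgood's Condition as the Threshold for Global Solvability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the forward-backward stochastic partial differential equations that Alia and Alia derived from the stochastic maximum principle. A forward SDE and a degenerate backward SPDE are coupled through the gradient of the backward field along the forward trajectory. We take deterministic data, a smooth uniformly elliptic diffusion coefficient and a smooth terminal function. The drift and the source are bounded Lipschitz functions of the coupling variables, with values in a H\"older space of the state variable, so the usual adjoint equation has a distributional driver. With the backward equation understood in the Feynman--Kac sense, we construct an adapted solution on short horizons. We construct one on every horizon if the drift has an Osgood modulus of continuity, or if the Hamiltonian is Lipschitz in the adjoint variable. With one more derivative in the coupling variables, this solution is unique among those whose adjoint process is bounded and conditionally $\frac12$-H\"older in time. Osgood's condition is sharp. For every concave modulus that violates it, we give an explicit system with additive Brownian noise whose adjoint process blows up almost surely.
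\end{abstract}

\textbf{Key words}: forward-backward stochastic partial differential equation, stochastic maximum principle, Osgood condition, regularization by noise, blow-up.

\section{Introduction}

Let $W$ be a $d$-dimensional Brownian motion. The subject of this paper is the forward-backward stochastic partial differential equation (FBSPDE)
\begin{equation}\label{sys}
\left\{
\begin{aligned}
dX_t&=b(t,X_t,Z_t)\,dt+\sigma(t,X_t)\,dW_t,\qquad X_0=x_0\in\R^n,\\
dp(t,x)&=-\big\{\langle p_x,b(t,x,Z_t)\rangle+\tfrac12\tr[\sigma\sigma^\top p_{xx}]+\tr[q_x\sigma]+f(t,x,Z_t)\big\}dt+q^\top dW_t,\\
p(T,x)&=F(x),\qquad Z_t=(X_t,P_t),\qquad P_t=p_x(t,X_t).
\end{aligned}\right.
\end{equation}
In the second line $p,q,\sigma$ are evaluated at $(t,x)$. The adjoint process $P$ is computed along a single trajectory, and it then enters the backward equation at every $x$. We write $z=(y,\pi)$ for the coupling variables, into which $(X_t,P_t)$ is substituted.

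Peng \cite{Peng} observed that the adjoint processes of the maximum principle are derivatives of the cost-to-go field of a frozen control. Alia and Alia \cite{AA} based a maximum principle on this idea, for drift control with a cost containing a term $G(\E X_T)$. Ma, Meng and Tang \cite{MMT} have recently used the same approach for jump diffusions. Inserting the minimizer of the Hamiltonian led Alia and Alia to a coupled system \cite[(4.8)]{AA}, and then to the general class \cite[(7.1)]{AA}, which is \eqref{sys} with $b,f$ independent of $y$. They asked for its solvability on an arbitrary horizon. Their ansatz $p(t,x)=\theta(t,x,X_t)$ gives the nonlocal equation
\begin{equation}\label{pde}
\left\{
\begin{aligned}
&\partial_t\theta+\tfrac12\tr[\Sigma\Sigma^\top D^2\theta]+\langle\theta_x,b(t,x,z)\rangle+\langle\theta_y,b(t,y,z)\rangle+f(t,x,z)=0,\\
&z=(y,\theta_x(t,y,y)),\qquad \theta(T,x,y)=F(x),\qquad \Sigma=\begin{pmatrix}\sigma(t,x)\\ \sigma(t,y)\end{pmatrix}.
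\end{aligned}\right.
\end{equation}
The well-posedness result \cite[Theorem 7.3]{AA} assumes that the $2n\times2n$ matrix of second order coefficients is invertible. At $x=y$ this matrix annihilates every vector $(e,-e)$. Hence no data satisfy the assumption, and that theorem leaves the question open.

When $b$ and $f$ are smooth, the degeneracy can be avoided, because $(X,P)$ solves a forward-backward SDE whose backward part is the adjoint equation
\begin{equation}\label{adj}
dP_t=-\Big\{b_x(t,X_t,Z_t)^\top P_t+f_x(t,X_t,Z_t)+\sum_j(\sigma^j_x)^\top Q^j_t\Big\}dt+\sum_jQ^j_t\,dW^j_t .
\end{equation}
For elliptic $\sigma$, such systems were solved by Ma, Protter and Yong \cite{MPY} and Delarue \cite{Del}. That theory has been extended to H\"older and to measurable coefficients \cite{DG,LMT,NX}. But the driver of \eqref{adj} contains $b_x$ and $f_x$, so these extensions still require $b$ and $f$ to have a derivative in $x$. Distributional coefficients are treated in \cite{IJ,BPSV}, for systems whose forward equation does not involve the backward unknown.

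System \eqref{sys} itself contains no derivative of $b$ or $f$. Moreover, elliptic noise turns a given H\"older drift into a differentiable flow \cite{FGP}. It is therefore natural to expect that H\"older continuity in $x$ is enough. Our purpose is to determine when this is true. Assume that the data are deterministic, that $\sigma$ is smooth and uniformly elliptic, that $F$ is smooth, and that $b,f$ are bounded and Lipschitz in $z$ with values in $C^\alpha(\R^n)$, for some $\alpha\in(0,1)$. With solutions understood as in Definition \ref{def}, we prove the following.
\begin{enumerate}
\item A solution exists on short horizons. It exists on every horizon if the Hamiltonian is Lipschitz in $\pi$, as it is for systems coming from optimal control (Theorem \ref{main}).
\item Without such structure, let $\omega$ be a concave modulus of continuity. All systems whose drift has modulus $\omega$ in $x$ are solvable on all horizons \emph{if and only if}
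\begin{equation}\label{osg}
\int_0^1\frac{dr}{\omega(r)}=\infty
\end{equation}
(Theorems \ref{main} and \ref{blow}). No additional condition is placed on $f$.
\item In all these existence statements the solution is unique if $b_z,f_z$ satisfy the same hypothesis as $b,f$. Without this, uniqueness can fail on every horizon (Section \ref{nonuniq}).
\end{enumerate}

Condition \eqref{osg} is Osgood's uniqueness criterion for ordinary differential equations \cite{Osg}. Thus, on long horizons, the threshold for the coupled system is the one that governs equations with no noise at all. The reason is that a large adjoint process can carry a magnified copy of the noise. A drift with bounded derivatives in $\pi$ can use this copy to keep its oscillations in phase with $X$, so that the noise no longer averages them out.

Our estimates for the linear equation rest on averaging along a diffusion, an idea due to Davie \cite{Dav} and developed in \cite{CG}. The dyadic freezing in Lemma \ref{avg} comes from the sewing method; see L\^e \cite{Le}. Irregular random drifts were treated under Malliavin differentiability in \cite{DR,Zhao}. Here the randomness of the drift is part of the unknown, and we use only its time increments.

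The paper is organized as follows. Section \ref{s2} contains the notation and the linear theory. Section \ref{s3} formulates the problem. The existence and uniqueness theorem is stated in Section \ref{s4} and proved in Section \ref{s5}. Section \ref{s6} proves the necessity of Osgood's condition and gives the example of non-uniqueness. In Section \ref{s7} we solve \eqref{pde} for smooth data, and we solve the Hamiltonian system of \cite{AA} with its mean-field term.

\section{Preliminaries}\label{s2}

\subsection{Notations}

The filtration $(\F_t)$ is the augmented filtration of $W$. We write $\E_t=\E[\,\cdot\,|\F_t]$, and $\|\cdot\|$ is the norm of $L^2(\Omega)$. The columns of $\sigma$ are $\sigma^j$. A subscript $x$ on $b$ or $f$ denotes the derivative with $z$ held fixed. We fix $\alpha\in(0,1)$ and put $\beta=\alpha/2$.

For a function of $x$, let $|g|_0$ be the supremum norm and let $|g|_\gamma$, $0<\gamma<1$, be the full $C^\gamma$ norm. For a Borel function $g(t,x,z)$ and $0\le\gamma<1$, put
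\[
\|g\|_\gamma=\sup_{t,z}|g(t,\cdot,z)|_\gamma+\sup_{t,\,z\ne z'}\frac{|g(t,\cdot,z)-g(t,\cdot,z')|_\gamma}{|z-z'|}.
\]
For $0<\ep\le1$, let $g^\ep$ be the convolution of $g$, in $x$ only, with a standard mollifier supported in the ball of radius $\ep$. Then
\begin{equation}\label{moll}
\|g^\ep\|_\alpha\le\|g\|_\alpha,\qquad \|g^\ep-g\|_0\le C\ep^\alpha\|g\|_\alpha,\qquad \|g^\ep-g\|_\beta\le C\ep^\beta\|g\|_\alpha .
\end{equation}
All data are deterministic, and the next two assumptions hold throughout.
\begin{enumerate}
\item[\textbf{(A0)}] The function $\sigma$ is continuous and bounded, its $x$-derivatives of every order are bounded, and $\sigma\sigma^\top\ge\kappa I$ for some $\kappa>0$. The function $F$ is smooth, with bounded derivatives of every order $\ge1$.
\item[\textbf{(A1)}] $\|b\|_\alpha+\|f\|_\alpha<\infty$.
\end{enumerate}

A continuous adapted process $Z$ is \emph{$L$-regular} if
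\[
\E_s|Z_r-Z_s|^2\le L^2(r-s)\quad\text{a.s., for all }s\le r .
\]
It is \emph{regular} if this holds for some constant $L$. An \emph{$L$-path} is an adapted process with square integrable initial value that satisfies $d\xi_r=\mu_r\,dr+\sigma(r,\xi_r)dW_r$, where $\mu$ is progressively measurable and $|\mu|\le L$. For an adapted process $U$ we set
\[
N_{s,r}(U)=\sup_{s\le u\le r}\|U_u\|+\sup_{s\le u<w\le r}\frac{\|U_w-U_u\|}{\sqrt{w-u}} .
\]
Constants $C$ may depend on the bounds in the assumptions, on $T$ and on $L$. They do not depend on $\ep$ unless written $C_\ep$.

Let $Y^{t,x}$ solve $dY=\sigma(r,Y)dW$ with $Y_t=x$, and put $S_{t,r}g(x)=\E g(Y_r^{t,x})$. For $r>t$ the variable $Y^{t,x}_r$ has a density. For $i,j\in\{0,1\}$ with $i+j\ge1$,
\begin{equation}\label{heat}
|\nabla^iS_{t,r}(\nabla^jg)(x)|\le C(r-t)^{-(i+j)/2}\,\|g(Y^{t,x}_r)-g(x)\| .
\end{equation}
For $g\in C_b^\infty$ this is the standard estimate \cite[Theorem 2.1]{MPZ}, applied to the coefficient $(\sigma\sigma^\top)^{1/2}$ and to $g$ minus a constant. By approximation it holds for bounded Borel $g$ if $j=0$, and for bounded Lipschitz $g$ if $j=1$. When $r-t\le1$, the constant does not depend on $T$.

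\subsection{An averaging inequality}

\begin{lemma}\label{avg}
Let $\xi$ be an $L$-path on $[s,r]$. For $u\in[s,r]$, let $G_u$ be an $\F_u$-measurable random function in $C^1_b(\R^n)$. Assume that $\E|G_u|_{C^1}<\infty$ and that $\E|G_w-G_u|_{C^1}\to0$ as $w\to u$. Then
\[
|\E\,\nabla G_r(\xi_r)|\le C(r-s)^{\frac{\beta-1}2}\,\E|G_r|_\beta+C\int_s^r(r-u)^{\frac{\beta-3}2}\,\E|G_r-G_u|_\beta\,du .
\]
\end{lemma}

\begin{proof}
Let $g\in C_b^\infty$ and $\varphi(u,\cdot)=S_{u,r}\nabla g$. It\^o's formula gives
\[
\E_u\nabla g(\xi_r)=\varphi(u,\xi_u)+\E_u\int_u^r\varphi_x(w,\xi_w)\mu_w\,dw .
\]
By \eqref{heat}, $|\varphi(u,\cdot)|_0\le C(r-u)^{(\beta-1)/2}|g|_\beta$ and $|\varphi_x(w,\cdot)|_0\le C(r-w)^{\beta/2-1}|g|_\beta$. Hence
\begin{equation}\label{one}
|\E_u\nabla g(\xi_r)|\le C(r-u)^{\frac{\beta-1}2}|g|_\beta .
\end{equation}
Mollification extends \eqref{one} to $g\in C^1_b$. Approximation by countably valued random functions, locally uniformly in $C^1$, extends it to $\F_u$-measurable $g$.

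Fix $h\in(0,r-s]$ and put $u_j=r-2^{-j}h$. Write $G_r=G_{u_0}+\sum_{j\ge0}(G_{u_{j+1}}-G_{u_j})$. Apply \eqref{one} at time $u_0$ to the first term and at time $u_{j+1}$ to the $j$-th difference. The triangle inequality then gives
\[
|\E\,\nabla G_r(\xi_r)|\le Ch^{\frac{\beta-1}2}\E|G_r|_\beta+C\sum_{j\ge0}(2^{-j}h)^{\frac{\beta-1}2}\,\E|G_r-G_{r-2^{-j}h}|_\beta .
\]
Integrate over $h\in[(r-s)/2,r-s]$ with respect to $dh/h$.
\end{proof}

Let $Z$ be $L$-regular, let $U,V$ be scalar adapted processes, and let $g$ be a mollified coefficient or a difference of two such coefficients. Take $G_u=U_uV_u\,g(r,\cdot,Z_u)$. Then
\[
G_r-G_u=(U_rV_r-U_uV_u)\,g(r,\cdot,Z_r)+U_uV_u\big(g(r,\cdot,Z_r)-g(r,\cdot,Z_u)\big).
\]
Conditioning the norm of the last term on $\F_u$, we find $\E|G_r-G_u|_\beta\le C\|g\|_\beta N_{s,r}(U)N_{s,r}(V)\sqrt{r-u}$. Lemma \ref{avg} therefore yields
\begin{align}
|\E[U_rV_r\,g_x(r,\xi_r,Z_r)]|&\le C\|g\|_\beta\,(r-s)^{\beta/2}N_{s,r}(U)N_{s,r}(V)\qquad\text{if }U_s=0,\label{bil}\\
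|\E[V_r\,g_x(r,\xi_r,Z_r)]|&\le C\|g\|_\beta\,(r-s)^{(\beta-1)/2}N_{s,r}(V).\label{lin}
\end{align}

Suppose that $A\in\F_t$ has positive probability. Under $\mathbb P(\cdot|A)$, the increments of $W$ after $t$ are still Brownian, and paths and regular processes on $[t,T]$ keep their constant $L$. The estimates above, and those of the next two lemmas, thus hold under $\mathbb P(\cdot|A)$ with the same constants. We obtain their conditional versions in this way.

\subsection{Linear equations with H\"older coefficients}

In this subsection $Z$ is a given $L$-regular process.

\begin{lemma}\label{jac}
Let $\xi$ be an $L$-path on $[t,T]$. Let $e$ be progressively measurable with $\sup_r\|e_r\|<\infty$. Suppose that
\[
|\E\langle U_r,e_r\rangle|\le\delta\,N_{s,r}(U)
\]
whenever $t\le s<r\le T$ and $U$ is adapted with $U_s=0$. Then the solution of
\begin{equation}\label{var}
d\Phi_r=\big(b^\ep_x(r,\xi_r,Z_r)\Phi_r+e_r\big)dr+\sum_j\sigma_x^j(r,\xi_r)\Phi_r\,dW^j_r
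\end{equation}
satisfies $N_{t,T}(\Phi)\le C(\|\Phi_t\|+\delta)$.
\end{lemma}

\begin{proof}
Let $[a,a']\subset[t,T]$ have length at most $\tau\le1$. The number $N=N_{a,a'}(\Phi)$ is finite because $b_x^\ep$ is bounded. Also $M:=\sup_{[a,a']}\|\Phi_r\|\le\|\Phi_a\|+\sqrt\tau N$. For $a\le s<s'\le a'$, apply It\^o's formula to $|U|^2$ with $U=\Phi-\Phi_s$. By \eqref{bil},
\[
\|\Phi_{s'}-\Phi_s\|^2\le C(s'-s)\big(\tau^{\beta/2}N^2+\delta N+M^2\big).
\]
Hence $N^2\le C(\|\Phi_a\|^2+\delta N+\tau^{\beta/2}N^2)$. For a small $\tau$ independent of $\ep$, this gives $N\le C(\|\Phi_a\|+\delta)$. Now iterate over consecutive intervals.
\end{proof}

\begin{lemma}\label{sde}
For every square integrable $\F_t$-measurable $\zeta$, the equation
\begin{equation}\label{frozen}
d\xi_r=b(r,\xi_r,Z_r)dr+\sigma(r,\xi_r)dW_r,\qquad\xi_t=\zeta,
\end{equation}
has a unique adapted solution $\xi^{t,\zeta}$. If $\xi^0,\xi^1$ solve this equation with additional adapted drifts $e^0,e^1$ bounded by $L$, then
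\begin{equation}\label{stab}
\sup_r\|\xi^1_r-\xi^0_r\|\le C\Big(\|\xi^1_t-\xi^0_t\|+\sup_r\|e^1_r-e^0_r\|\Big).
\end{equation}
\end{lemma}

\begin{proof}
First replace $b$ by $b^\ep$. Interpolate the initial values and the additional drifts linearly in $\lambda\in[0,1]$, and let $\xi^\lambda$ be the resulting solution. Its mean square derivative in $\lambda$ solves \eqref{var} along $\xi^\lambda$, with $e=e^1-e^0$. Lemma \ref{jac}, with $\delta=\sup_r\|e_r\|$, gives \eqref{stab} uniformly in $\ep$.

Passing between $b$ and $b^\ep$ changes the additional drifts by $O(\ep^\alpha)$. Letting $\ep\to0$ proves \eqref{stab} for $b$, and hence uniqueness. By \eqref{stab}, the solutions $\xi^{\ep,t,\zeta}$ of \eqref{frozen} with drift $b^\ep$ form a Cauchy family. Their limit solves \eqref{frozen}.
\end{proof}

For an $L$-path $\xi$ on $[t,T]$, let $\Phi^\ep$ be the matrix solution of \eqref{var} with $e=0$ and $\Phi_t^\ep=I$. Define
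\[
\Pi^\ep_t(\xi,Z)=\E_t\Big[(\Phi^\ep_T)^\top F_x(\xi_T)+\int_t^T(\Phi_r^\ep)^\top f_x^\ep(r,\xi_r,Z_r)\,dr\Big].
\]
By the usual duality formula, this is the value at time $t$ of the solution of the linear BSDE
\begin{equation}\label{bsde}
dP^\ep_r=-\Big\{(b^\ep_x)^\top P_r^\ep+f_x^\ep+\sum_j(\sigma_x^j)^\top Q_r^{\ep,j}\Big\}dr+Q_r^\ep\,dW_r,\qquad P^\ep_T=F_x(\xi_T),
\end{equation}
with coefficients evaluated along $(\xi,Z)$.

\begin{lemma}\label{Pi}
The limit $\Pi_t(\xi,Z)=\lim_{\ep\to0}\Pi_t^\ep(\xi,Z)$ exists, and almost surely
\[
|\Pi_t(\xi,Z)|\le C,\qquad|\Pi^\ep_t(\xi,Z)-\Pi_t(\xi,Z)|\le C\ep^\beta .
\]
There is a deterministic nondecreasing function $\varrho$ with $\varrho(0+)=0$ such that, for any two pairs with the same constant $L$,
\[
|\Pi_t(\xi,Z)-\Pi_t(\xi',Z')|\le\varrho(d_t),\qquad d_t^2=\E_t\Big[|\xi_T-\xi_T'|^2+\int_t^T\big(|\xi_r-\xi'_r|^2+|Z_r-Z'_r|^2\big)dr\Big].
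\]
\end{lemma}

\begin{proof}
Lemma \ref{jac} gives $N_{t,T}(\Phi^\ep)\le C$. For $\ep'<\ep$, the difference $\Phi^\ep-\Phi^{\ep'}$ solves \eqref{var} with zero initial value and $e=(b^\ep-b^{\ep'})_x\Phi^{\ep'}$. By \eqref{bil} and \eqref{moll}, we may take $\delta=C\ep^\beta$ in Lemma \ref{jac}. Thus $N_{t,T}(\Phi^\ep-\Phi^{\ep'})\le C\ep^\beta$. Estimating the integral terms by \eqref{lin} with $s=t$, we get
\[
|\E\Pi_t^\ep|\le C,\qquad|\E[\Pi^\ep_t-\Pi_t^{\ep'}]|\le C\ep^\beta .
\]
These bounds hold under every $\mathbb P(\cdot|A)$ with $A\in\F_t$. This proves the first assertion.

For fixed $\ep$, the functions $b_x^\ep,f_x^\ep,\sigma_x,F_x$ are bounded and Lipschitz, and $\Phi^\ep$ has bounded conditional fourth moments. The Cauchy--Schwarz and Gronwall inequalities give $|\Pi^\ep_t(\xi,Z)-\Pi_t^\ep(\xi',Z')|\le C_\ep\sqrt{d_t}$. Take $\varrho(d)=\inf_\ep(2C\ep^\beta+C_\ep\sqrt d)$.
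\end{proof}

The \emph{Feynman--Kac field} of $Z$, with data $(f,F)$, is
\begin{equation}\label{fk}
p(t,x)=\E_t\Big[F(\xi_T^{t,x})+\int_t^Tf(r,\xi_r^{t,x},Z_r)\,dr\Big].
\end{equation}
If the coefficients and data are smooth in $x$ with bounded derivatives, \eqref{fk} is the unique classical solution of the backward equation in \eqref{sys}; see \cite{Tang} and \cite[Theorems 2.1 and 2.2]{AA}. When $F$ is unbounded, those results are applied to $p-F$.

\begin{theorem}\label{linear}
For each $t$, the field $p(t,\cdot)$ has a $C^1$ version. It satisfies $|p_x|\le C$ and
\begin{equation}\label{grad}
p_x(t,\zeta)=\Pi_t(\xi^{t,\zeta},Z)
\end{equation}
for every square integrable $\F_t$-measurable $\zeta$. Moreover, there is an adapted field $q$, square integrable in $(\omega,t,x)$ locally in $x$, such that $(p,q)$ solves the backward equation in \eqref{sys} in the sense of distributions in $x$.
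\end{theorem}

\begin{proof}
Let $(p^\ep,q^\ep)$ be the classical solution with coefficients $b^\ep,f^\ep$. Differentiating its representation gives $p_x^\ep(t,x)=\Pi_t^\ep(\xi^{\ep,t,x},Z)$. By the conditional form of \eqref{stab}, $\E_t|\xi_r^{\ep,t,x}-\xi_r^{t,x}|^2\le C\ep^{2\alpha}$. Therefore
\[
|p^\ep(t,x)-p(t,x)|\le C\ep^{\alpha^2},\qquad|p^\ep_x(t,x)-\Pi_t(\xi^{t,x},Z)|\le C\ep^\beta+\varrho(C\ep^\alpha).
\]
The bounds are deterministic. Using them at rational $x$ and along a sequence $\ep\to0$, we see that $p^\ep(t,\cdot)$ and its gradient converge uniformly almost surely. This gives the $C^1$ version and \eqref{grad} for constant $\zeta$, hence for countably valued $\zeta$. The general case follows from \eqref{stab} and Lemma \ref{Pi}.

Let $0\le\chi\in C_c^\infty(\R^n)$. Apply It\^o's formula to $\int\chi^2(p^\ep)^2dx$, and integrate by parts once in the terms containing $p^\ep_{xx}$ and $q_x^\ep$. Since $p^\ep$ and $p^\ep_x$ are bounded on the support of $\chi$, uniformly in $\ep$,
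\[
\E\iint\chi^2|q^\ep|^2dx\,dt\le C+C\,\E\iint\chi|q^\ep|\,dx\,dt .
\]
So a subsequence of $q^\ep$ converges weakly in $L^2$, locally in $x$. We can then pass to the limit in the equation tested against a function in $C_c^\infty$.
\end{proof}

\section{Formulation of the problem}\label{s3}

\begin{definition}\label{def}
A \emph{solution} of \eqref{sys} is a pair $Z=(X,P)$ of continuous adapted processes with the following properties.
\begin{enumerate}
\item[(i)] $P$ is bounded and regular.
\item[(ii)] $X$ satisfies the forward equation in \eqref{sys}.
\item[(iii)] For each $t$, $P_t=p_x(t,X_t)$ almost surely, where $p$ is the Feynman--Kac field of $Z$.
\end{enumerate}
\end{definition}

Since $b$ and $\sigma$ are bounded, (i) and (ii) make $Z$ regular. Theorem \ref{linear} then supplies $p$ and $q$. By Lemma \ref{sde}, $X=\xi^{t,X_t}$ on $[t,T]$, so (iii) is equivalent to
\begin{equation}\label{fix}
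P_t=\Pi_t(X,Z).
\end{equation}

A \emph{modulus} is a continuous, concave, nondecreasing function $\omega$ on $[0,\infty)$ that vanishes exactly at $0$. We say that $b$ \emph{has modulus} $\omega$ if, for some constant $K$,
\[
|b(t,x,z)-b(t,x',z)|\le K\omega(|x-x'|)\qquad\text{for all }t,x,x',z .
\]
The Hamiltonian of the system is
\[
H(t,x,y,\pi)=\langle b(t,x,y,\pi),\pi\rangle+f(t,x,y,\pi).
\]
We shall use the following additional assumptions.
\begin{enumerate}
\item[\textbf{(A2)}] $b$ and $f$ are $C^1$ in $z$, and $\|b_z\|_\alpha+\|f_z\|_\alpha<\infty$.
\item[\textbf{(O)}] $b$ has a modulus $\omega$ that satisfies \eqref{osg}.
\item[\textbf{(V)}] There is $K$ such that $|H(t,x,x,\pi)-H(t,x,x,\pi')|\le K|\pi-\pi'|$ for all $t,x,\pi,\pi'$.
\end{enumerate}
For example, suppose that $b$ and $f$ are bounded, uniformly H\"older in $x$, and have bounded $z$-derivatives up to order three. By interpolation, (A1) and (A2) then hold for some $\alpha$.

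\section{Sufficient Conditions for Solvability}\label{s4}

\begin{theorem}\label{main}
Assume \textup{(A0)} and \textup{(A1)}. There is $T_0>0$, depending only on the dimensions, on $\alpha$ and on the bounds in these assumptions, with the following property. Suppose that one of these conditions holds:
\begin{enumerate}
\item[(a)] $T\le T_0$;
\item[(b)] \textup{(O)} holds, and $T$ is arbitrary;
\item[(c)] \textup{(V)} holds, and $T$ is arbitrary.
\end{enumerate}
Then \eqref{sys} has a solution for every $x_0$. It has the form $P_t=v(t,X_t)$, where $v$ is bounded, Lipschitz in $x$, $\frac12$-H\"older in $t$, and independent of $x_0$. If \textup{(A2)} also holds, this is the only solution in the sense of Definition \ref{def}.
\end{theorem}

\begin{remark}
The uniqueness statement does not assume that a competing solution is Markovian or that its adjoint process is a semimartingale.
\end{remark}

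\begin{remark}
Under (A1) alone, the Lipschitz constant of $H$ in $\pi$ can grow like $|\pi|$, because of the term $b_\pi^\top\pi$. In a control problem this term is cancelled on the diagonal $x=y$ by $f_\pi$, through the minimum condition. Assumption (V) retains only this consequence of optimality.
\end{remark}

\section{A Proof of Theorem \ref{main}}\label{s5}

We begin with the system that $\theta_x(t,x,x)$ should satisfy when the coefficients are mollified:
\begin{equation}\label{diag}
\begin{gathered}
\partial_tv+\tfrac12\tr[\sigma\sigma^\top v_{xx}]+\mathcal N=0,\qquad v(T,\cdot)=F_x,\\
\mathcal N=v_x\,b^\ep(t,x,x,v)+\sum_j(\sigma_x^j)^\top v_x\sigma^j+H^\ep_x(t,x,x,v).
\end{gathered}
\end{equation}
Here $v$ takes values in $\R^n$, the trace is taken in each component, and $H^\ep_x=(b_x^\ep)^\top\pi+f_x^\ep$. We solve \eqref{diag} in the mild form
\begin{equation}\label{mild}
v(t)=S_{t,s}v(s)+\int_t^sS_{t,r}\mathcal N(r)\,dr,\qquad t\le s\le T .
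\end{equation}
For fixed $\ep$, the nonlinearity is Lipschitz on bounded sets of $(v,v_x)$, uniformly in $(t,x)$. By \eqref{heat} and the contraction principle, there is a unique maximal solution $v^\ep$ with values in $C_b^1$. It extends backward in time as long as its $C^1$ norm stays bounded.

Since $\mathcal N$ is bounded on compact time intervals, $v^\ep$ belongs locally to $W^{1,2}_m$ for all finite $m$ \cite{LSU}, and the It\^o--Krylov formula \cite{Kry} applies. Along an $L$-path $\xi$ with drift $\mu$, the processes $\bar P=v^\ep(t,\xi)$ and $\bar Q=(v^\ep_x\sigma)(t,\xi)$ satisfy
\begin{equation}\label{ito}
d\bar P=-\Big\{H_x^\ep(t,\xi,\xi,\bar P)+\sum_j(\sigma_x^j)^\top\bar Q^j+v_x^\ep\big(b^\ep(t,\xi,\xi,\bar P)-\mu\big)\Big\}dt+\bar Q\,dW .
\end{equation}

\begin{lemma}\label{sup}
In each of the cases \textup{(a)}, \textup{(b)}, \textup{(c)}, there are $R_*$ and $\ep_*>0$ such that $|v^\ep|\le R_*$ on its interval of existence, for all $\ep\le\ep_*$.
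\end{lemma}

\begin{proof}
Write $v=v^\ep$. Suppose that $|v|\le R$ on $[t,s]\times\R^n$, where $R\ge1$ and $s-t\le1$. Put $\ell=R^{-1/\alpha}$ and assume that $\ep\le\ell$. Constants in this proof do not depend on $R$ or $T$.

In cases (a) and (b), let $B=(b^\ep)^\ell$ and $\Lambda(R)=1+\omega(\ell)/\ell$, where we take $\omega(r)=r^\alpha$ in case (a). In case (c), let $B=0$ and $\Lambda(R)=1$. Then $|B_x|\le C\Lambda(R)$. Put $\tilde H=H^\ep-\langle B,\pi\rangle$. On $\{|\pi|\le R\}$ this function has three properties:
\begin{itemize}
\item it is bounded by $CR$;
\item it is $CR$-Lipschitz in $y$;
\item for $x=y$, it is $C$-Lipschitz in $\pi$.
\end{itemize}
In cases (a) and (b), they follow from $\|b^\ep-B\|_0\le C\ell^\alpha=C/R$. In case (c), the first two follow from (A1), and the third follows from (V) and $\|b^\ep-b\|_0\le C/R$.

Let $k(r,x)=\tilde H(r,x,x,v(r,x))$. This function is Lipschitz in $x$, and $|k|\le CR$. In a difference quotient of $k$, change first the argument $\pi$, then $y$, then $x$. We obtain
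\[
|\nabla k-\tilde H_x(r,x,x,v)|\le C(R+|v_x|)\qquad\text{a.e.}
\]
Thus $|\mathcal N-\nabla k|\le C(\Lambda(R)R+|v_x|)$. Since $\langle v,\nabla k\rangle=\dv(kv)-k\dv v$, Young's inequality gives
\[
2\langle v,\mathcal N\rangle\le2\dv(kv)+\kappa|v_x|^2+C\Lambda(R)R^2\qquad\text{a.e.}
\]
Apply It\^o's formula to $|v(r,Y_r^{t,x})|^2$. The quadratic variation absorbs $\kappa|v_x|^2$. By \eqref{heat}, $|S_{t,r}\dv(kv)|\le CR^2(r-t)^{-1/2}$. Hence
\[
|v(t)|_0^2\le|v(s)|_0^2+CR^2\big(\sqrt{s-t}+\Lambda(R)(s-t)\big).
\]
The function $t\mapsto|v(t)|_0$ is continuous by \eqref{mild}. Going backward from $T$, the time between its first visits to $R/2$ and to $R$ is therefore at least $c/\Lambda(R)$, for some $c>0$.

Let $R_j=2^j(1+|F_x|_0)$ and $\ell_j=R_j^{-1/\alpha}$. We claim that $\sum_{j=1}^Jc/\Lambda(R_j)>T$ for some $J$. In case (a), take $J=1$ and define $T_0=c/(2\Lambda(R_1))$. Case (c) is immediate. In case (b), concavity gives $\Lambda(R_j)\le C\omega(\ell_j)/\ell_j$, while
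\[
\int_{\ell_j}^{\ell_{j-1}}\frac{dr}{\omega(r)}\le2^{1/\alpha}\frac{\ell_j}{\omega(\ell_j)} .
\]
So the series diverges by \eqref{osg}. For $\ep\le\ell_J$, the level $R_J$ is thus never reached.
\end{proof}

\begin{lemma}\label{lip}
For $\ep\le\ep_*$, the solution $v^\ep$ exists on $[0,T]$ and satisfies
\[
|v^\ep(t,x)-v^\ep(s,x')|\le C\big(|x-x'|+|t-s|^{1/2}\big).
\]
\end{lemma}

\begin{proof}
Constants may now depend on $R_*$. Put $m(r)=1+|v^\ep_x(r)|_0$ and $k(r,x)=H^\ep(r,x,x,v^\ep(r,x))$. As above, $|\mathcal N-\nabla k|\le Cm(r)$ a.e. In addition,
\[
|k(r,x)-k(r,x')|\le C|x-x'|^\alpha+Cm(r)|x-x'| .
\]
Differentiate \eqref{mild} with $s=T$ and use \eqref{heat}:
\[
m(t)\le C+C\int_t^T\big((r-t)^{\alpha/2-1}+(r-t)^{-1/2}m(r)\big)dr .
\]
The singular Gronwall inequality bounds $m$, so $v^\ep$ is global. Finally, $|S_{t,r}\mathcal N(r)|_0\le C(r-t)^{-1/2}$ and $|S_{t,s}v^\ep(s)-v^\ep(s)|_0\le C\sqrt{s-t}$. The estimate in time follows from \eqref{mild}.
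\end{proof}

\begin{proof}[Proof of Theorem \ref{main}: existence]
Choose $\ep_k\to0$ such that $v^{\ep_k}\to v$ locally uniformly. The limit satisfies the bounds of Lemmas \ref{sup} and \ref{lip}. The drift $\hat b(t,x)=b(t,x,x,v(t,x))$ is bounded and $\alpha$-H\"older in $x$. By Lemma \ref{sde}, applied to $\hat b$, the equation
\begin{equation}\label{closed}
dX_t=\hat b(t,X_t)dt+\sigma(t,X_t)dW_t,\qquad X_0=x_0,
\end{equation}
has a unique solution. Put $P_t=v(t,X_t)$ and $Z=(X,P)$. Conditions (i) and (ii) of Definition \ref{def} hold.

Let $X^k$ solve the same equation with the Lipschitz drift $b^{\ep_k}(t,x,x,v^{\ep_k}(t,x))$. Put $P^k_t=v^{\ep_k}(t,X_t^k)$ and $Z^k=(X^k,P^k)$. The $Z^k$ are regular with a common constant. By \eqref{ito}, $P^k$ solves \eqref{bsde} along $(X^k,Z^k)$, so that
\[
P^k_t=\Pi_t^{\ep_k}(X^k,Z^k).
\]
Now $X^k$ solves \eqref{closed} with an additional drift bounded by $C\ep_k^\alpha+C|v^{\ep_k}-v|(t,X^k_t)$. This tends to zero in $L^2(\Omega)$, uniformly in $t$, because the $X^k$ have bounded second moments. By \eqref{stab}, $\sup_t\|X_t^k-X_t\|\to0$, and therefore $\sup_t\|Z_t^k-Z_t\|\to0$. Lemma \ref{Pi} shows that $\Pi_t^{\ep_k}(X^k,Z^k)\to\Pi_t(X,Z)$ in probability. This proves \eqref{fix}.
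\end{proof}

\begin{proof}[Proof of Theorem \ref{main}: uniqueness]
Assume (A2), and let $Z=(X,P)$ be any solution. We shall prove that
\begin{equation}\label{rate}
\sup_t\|P_t-v^\ep(t,X_t)\|\le C\ep^{\beta^2},\qquad\ep\le\ep_* .
\end{equation}
Taking $\ep=\ep_k$ then gives $P_t=v(t,X_t)$, so $X$ is the unique solution of \eqref{closed}.

\emph{Step 1. The equation for the difference.} Let $(P^\ep,Q^\ep)$ solve \eqref{bsde} along $(X,Z)$. By \eqref{fix} and Lemma \ref{Pi}, $|P^\ep-P|\le C\ep^\beta$. Let $(\bar P,\bar Q)$ be as in \eqref{ito} with $\xi=X$, and put
\[
\bar Z=(X,\bar P),\qquad D=P^\ep-\bar P,\qquad E=Q^\ep-\bar Q,\qquad\Delta=(Z-\bar Z,D).
\]
The process $\bar Z$ is regular, uniformly in $\ep$. Define
\begin{gather*}
\mathcal K(r,x,z,\pi')=\langle b^\ep(r,x,z),\pi'\rangle+f^\ep(r,x,z),\\
\Gamma_{r,u}=\mathcal K(r,\cdot,Z_u,P_u^\ep)-\mathcal K(r,\cdot,\bar Z_u,\bar P_u).
\end{gather*}
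Then $D_T=0$ and $dD_r=-\mathcal A_r\,dr+E_r\,dW_r$, where
\[
\mathcal A_r=\nabla\Gamma_{r,r}(X_r)+e_r,\qquad|e_r|\le C(|D_r|+|E_r|+\ep^\beta).
\]
For bounded $\pi'$, both $\mathcal K$ and its derivative in $(z,\pi')$ are Lipschitz in $(z,\pi')$ with values in $C^\beta$. Hence
\begin{equation}\label{gam}
|\Gamma_{r,u}|_\beta\le C|\Delta_u|,\qquad|\Gamma_{r,r}-\Gamma_{r,u}|_\beta\le C|\Delta_r-\Delta_u|+C|\Delta_u|\,|\bar Z_r-\bar Z_u| .
\end{equation}
We have $|\Delta|\le2|D|+C\ep^\beta$. The increment of $P-\bar P$ over $[u,r]$ is bounded in $L^2$ both by $\|D_r-D_u\|+C\ep^\beta$ and by $C\sqrt{r-u}$. Therefore
\begin{equation}\label{del}
\|\Delta_r-\Delta_u\|\le C\|D_r-D_u\|+C\min(\ep^\beta,\sqrt{r-u}).
\end{equation}

\emph{Step 2. An estimate of the drift.} Fix an interval $I=[a,a']$ of length at most $\tau\le1$. Put
\[
M=\sup_I\|D_r\|+\ep^{\beta^2},\qquad w(s,s')=\int_s^{s'}(M^2+\|E_r\|^2)\,dr .
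\]
Let $A\ge1$ be the least constant such that $\|D_{s'}-D_s\|^2\le Aw(s,s')$ for all $s<s'$ in $I$. It is finite, since $|\nabla\Gamma_{r,r}|\le C_\ep|\Delta_r|$.

Fix $[s,s']\subset I$, of length $h$, and let $U$ be either $D$ or $D-D_s$. For each component $i$, take $G_u=U^i_u\Gamma_{r,u}$. By \eqref{gam}, \eqref{del} and the regularity of $\bar Z$,
\[
\E|G_r|_\beta\le CM\|U_r\|,\qquad\E|G_r-G_u|_\beta\le CM\Big(\sqrt{Aw(u,r)}+\min(\ep^\beta,\sqrt{r-u})\Big).
\]
Here we used $M\sqrt{r-u}\le\sqrt{w(u,r)}$. We also have
\[
\int_0^\infty\eta^{\frac{\beta-3}2}\min(\ep^\beta,\sqrt\eta)\,d\eta=C\ep^{\beta^2}\le CM,\qquad\int_{s+\eta}^{s'}\sqrt{w(r-\eta,r)}\,dr\le\sqrt{h\eta\,w(s,s')} .
\]
Apply Lemma \ref{avg} on $[s,r]$ and integrate in $r$. By Fubini's theorem,
\[
\int_s^{s'}|\E\langle U_r,\nabla\Gamma_{r,r}(X_r)\rangle|\,dr\le CMh^{\frac{1+\beta}2}\Big(\sup_{[s,s']}\|U\|+\sqrt{Aw(s,s')}\Big)+CM^2h .
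\]
The corresponding integral for $e$ is at most $CM\sqrt{h\,w(s,s')}$. Altogether,
\begin{equation}\label{drift}
\int_s^{s'}|\E\langle U_r,\mathcal A_r\rangle|\,dr\le CM\sqrt h\,\Big(\sup_{[s,s']}\|U\|+\sqrt{Aw(s,s')}\Big).
\end{equation}

\emph{Step 3. Conclusion.} Apply It\^o's formula to $|D-D_s|^2$. By \eqref{drift} and $M\sqrt h\le\sqrt{w(s,s')}$,
\[
\|D_{s'}-D_s\|^2\le(1+C\sqrt A)\,w(s,s').
\]
So $A\le1+C\sqrt A$, and $A$ is bounded independently of $\ep$. Next apply It\^o's formula to $|D|^2$ on $[s,a']$. By \eqref{drift},
\[
\|D_s\|^2+\int_s^{a'}\|E_r\|^2dr\le\|D_{a'}\|^2+C\sqrt\tau\Big(M^2+\int_I\|E_r\|^2dr\Big),\qquad s\in I .
\]
For a small $\tau$ independent of $\ep$, this gives $M\le C(\|D_{a'}\|+\ep^{\beta^2})$. Iterating backward from $D_T=0$ proves \eqref{rate}.
\end{proof}

\section{Necessity of Osgood's Condition}\label{s6}

\begin{theorem}\label{blow}
Let $n=d\ge1$ and $\alpha\in(0,1)$. Let $\omega$ be a modulus with $\int_0^1dr/\omega(r)<\infty$. Take
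\[
\sigma=I,\qquad f=0,\qquad F(x)=-4\cos x_1 .
\]
There are $T>1$ and a continuous drift $b=b(t,x,\pi)$ with the following properties.
\begin{enumerate}
\item[(i)] The function $b$ and each of its $\pi$-derivatives are bounded and have modulus $\min(\omega(r),r^\alpha)$ in $x$. In particular, \textup{(A0)}, \textup{(A1)} and \textup{(A2)} hold. For $t>1$, $b$ is smooth in $(x,\pi)$.
\item[(ii)] Let $x_0$ be arbitrary. Suppose that a continuous adapted process $X$ solves the forward equation on $[0,T]$, where $P$ is adapted and continuous on $(1,T]$ and satisfies $P_t=p_x(t,X_t)$ there. Then $|P_t|\to\infty$ almost surely as $t\downarrow1$.
\end{enumerate}
Consequently, \eqref{sys} has no solution for any initial state.
\end{theorem}

\begin{proof}
Replace $\omega$ by $\min(\omega,r^\alpha)$, which is again a modulus with a finite Osgood integral. We give the construction for $n=1$. For $n>1$, use it for the first components of $b$ and $v$, as functions of $(x_1,\pi_1)$, and set the other components to zero.

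Let $T=1+\int_0^{1/2}dr/\omega(r)$. For $t\in(1,T]$, define $\ell(t)\in(0,\frac12]$ by $\int_0^{\ell(t)}dr/\omega(r)=t-1$. Thus $\ell$ is the solution of $\dot\ell=\omega(\ell)$ that leaves zero at time $1$. Put
\[
R=\ell^{-2},\qquad\nu=\frac12+\frac{2\omega(\ell)}{\ell}.
\]
Then $\dot R/R=\frac12-\nu$ and $R(T)=4$. By concavity, $\nu\le C\omega(\ell)/\ell$.

Choose $\chi\in C_c^\infty(-1,1)$ with $\chi(s)=s$ near $0$, and set $\eta(s)=(1-\chi'(s))/s$. The function $\eta$ is smooth, and $\eta$, $\eta'$ and $s\eta(s)$ are bounded. Let $b=0$ for $t\le1$. For $t>1$, let
\begin{gather*}
b(t,x,\pi)=b_0(t,x)+\gamma(t,x)\sin(R\sin x-\pi),\\
b_0=-\frac{\nu\ell}{\sin x}\,\chi\Big(\frac{\cos x}\ell\Big),\qquad\gamma=\nu\ell\,\eta\Big(\frac{\cos x}\ell\Big).
\end{gather*}
We have $|\sin x|\ge\sqrt3/2$ on the support of $\chi(\cos x/\ell)$, so $b_0$, extended by zero, is smooth. Direct computation gives
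\begin{equation}\label{ids}
\partial_x(b_0\sin x)=\nu\,\chi'\Big(\frac{\cos x}\ell\Big)\sin x,\qquad\gamma R\cos x=\nu\Big(1-\chi'\Big(\frac{\cos x}\ell\Big)\Big).
\end{equation}

For every $k\ge0$ we have $|\partial_\pi^kb|\le C\nu\ell$. The second identity in \eqref{ids} also gives $|\partial_x\partial_\pi^kb|\le C\nu$. Hence, when $x$ varies by $r$, the function $\partial_\pi^kb$ varies by at most
\[
C\,\frac{\omega(\ell)}\ell\min(r,\ell)\le C\omega(r).
\]
Moreover $|b|\le C\omega(\ell)\to0$ as $t\downarrow1$. This proves (i).

Let $v(t,x)=R(t)\sin x$, so that $v(T,\cdot)=F_x$. At $\pi=v(t,x)$ we have $b=b_0$ and $b_x=\partial_xb_0+\gamma R\cos x$. By \eqref{ids},
\[
\partial_tv+\tfrac12v_{xx}+v_x\,b(t,x,v)+b_x(t,x,v)\,v=R\sin x\,\Big(\frac{\dot R}R-\frac12+\nu\Big)=0 .
\]
So $v$ solves \eqref{diag} on $(1,T]$, without mollification.

Let $(X,P)$ be as in (ii), and fix $t_0>1$. On $[t_0,T]$ all derivatives of $b$ in $(x,\pi)$ are bounded. There the field \eqref{fk} is defined and differentiable for any adapted $P$, and $p_x(t,X_t)$ solves \eqref{adj}. Subtract \eqref{ito}. The process $D_t=P_t-v(t,X_t)$ vanishes at $T$, its martingale part is square integrable, and its drift is bounded by $C_{t_0}|D_t|$. Thus $\E|D_t|\le C_{t_0}\int_t^T\E|D_r|\,dr$, and $D=0$. Consequently
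\[
P_t=\ell(t)^{-2}\sin X_t,\qquad1<t\le T .
\]
Since $X_1=x_0+W_1$, we have $\sin X_1\ne0$ almost surely. This proves (ii).
\end{proof}

Theorems \ref{main} and \ref{blow} together give the announced criterion.

\begin{corollary}
Fix $n=d\ge1$, $\alpha\in(0,1)$ and a modulus $\omega$. The following are equivalent.
\begin{enumerate}
\item[(i)] $\int_0^1dr/\omega(r)=\infty$.
\item[(ii)] For every $T$, every $x_0$, and all data satisfying \textup{(A0)}, \textup{(A1)}, \textup{(A2)} for which $b$ has modulus $\omega$, system \eqref{sys} has a solution.
\item[(iii)] For all such $T$, $x_0$ and data, it has exactly one solution.
\end{enumerate}
\end{corollary}

\subsection{Example}\label{nonuniq}

We show that (A2) cannot be omitted from the uniqueness statement, even when $b$ and $f$ have bounded continuous first derivatives. Let $n=d=1$, $\sigma=1$ and $F=\log\cosh$. Let $b=b(\pi)$ belong to $C_b^\infty$, with $b(\pi)=\pi$ on $[-1,1]$. Choose a compactly supported $\phi\in C^{1+\alpha}(\R)$ with $\phi'(c)=-|c|^\alpha$ near $0$. Set
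\[
f(x,\pi)=(1-\pi^2)\,\phi(x-\operatorname{artanh}\pi)\quad\text{for }|\pi|<1,\qquad f(x,\pi)=0\quad\text{for }|\pi|\ge1 .
\]
Then $f\in C^1_b$. For $|\pi|<1$, the derivative $f_\pi=-(2\pi\phi+\phi')(x-\operatorname{artanh}\pi)$ is uniformly $\alpha$-H\"older in $x$. So (A0), (A1) and (O) hold.

For any $T>0$, the problem $\dot c=\phi'(c)$, $c(T)=0$, has the zero solution. It also has a solution equal to $((1-\alpha)(T-t))^{1/(1-\alpha)}$ near $T$. For either one, let
\[
dX_t=\tanh(X_t-c(t))\,dt+dW_t,\qquad P_t=\tanh(X_t-c(t)).
\]
It\^o's formula gives
\[
dP_t=(1-P_t^2)(dW_t-\dot c\,dt)=-f_x(X_t,P_t)\,dt+(1-P_t^2)\,dW_t .
\]
Since $b$ does not depend on $x$, we have $\xi_r^{t,x}=X_r+x-X_t$. Differentiating \eqref{fk},
\[
p_x(t,X_t)=\E_t\Big[\tanh X_T+\int_t^Tf_x(X_r,P_r)\,dr\Big]=P_t .
\]
We obtain two solutions of \eqref{sys}. They differ because $c(t)=X_t-\operatorname{artanh}P_t$.

\section{The Parabolic PDE and the Hamiltonian System}\label{s7}

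\subsection{Well-posedness of the nonlocal equation}

For smooth data, the first step of the scheme of \cite{AA} can be carried out with ellipticity of $\sigma$ alone.

\begin{theorem}
Assume \textup{(A0)}. Suppose that $b,f,\sigma$ are bounded and smooth in all variables, with bounded derivatives of every order. Then, for every $T$, equation \eqref{pde} has exactly one classical solution with bounded first and second space derivatives.
\end{theorem}

\begin{proof}
The proofs of Lemmas \ref{sup} and \ref{lip} apply with $\ep=0$ and $\omega(r)=r$. They give a global solution $v$ of \eqref{diag} without mollification. By parabolic regularity \cite{LSU}, $v$ is smooth with bounded derivatives.

Start \eqref{closed} from $y$ at time $t$, and put $Z_r=(X_r,v(r,X_r))$. Let $\theta(t,x,y)$ be the resulting value of \eqref{fk}. The pair $(\xi^{t,x},X)$ is a diffusion whose coefficients are smooth with bounded derivatives. Hence $\theta$ has bounded first and second space derivatives and solves the backward Kolmogorov equation of this pair, which requires no ellipticity. That equation is \eqref{pde} with $z=(y,v(t,y))$. By \eqref{ito}, $v(r,X_r)$ solves the adjoint equation, so $\theta_x(t,y,y)=v(t,y)$. This proves existence.

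Conversely, let $\theta$ be a solution in the stated class. The equation shows that $\partial_t\theta$ is bounded. By interpolation, $\tilde v(t,y)=\theta_x(t,y,y)$ is $\frac12$-H\"older in $t$. It is also bounded and Lipschitz in $y$. Start \eqref{closed}, with $\tilde v$ in place of $v$, from any point $(t,y)$. It\^o's formula shows that $\theta(r,x,X_r)$ is the Feynman--Kac field of $(X_r,\tilde v(r,X_r))$. This pair therefore solves \eqref{sys} on $[t,T]$, and Theorem \ref{main} gives $\tilde v(t,y)=v(t,y)$. Formula \eqref{fk} then determines $\theta$.
\end{proof}

\subsection{The Hamiltonian system with a mean-field term}

Consider the control problem of \cite{AA} with deterministic drift $\mathsf b(t,x,u)$, running cost $\mathsf f(t,x,u)$ and terminal cost $h(X_T)+G(\E X_T)$. Let $\bar{\mathbf u}(t,y,\pi)$ minimize $\langle\mathsf b(t,y,u),\pi\rangle+\mathsf f(t,y,u)$ over $u\in U$, and put
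\[
b(t,x,z)=\mathsf b(t,x,\bar{\mathbf u}(t,z)),\qquad f(t,x,z)=\mathsf f(t,x,\bar{\mathbf u}(t,z)).
\]
For a regular $Z=(X,P)$, let $\bar\theta$ and $\bar g^i$ be the Feynman--Kac fields with data $(f,h)$ and $(0,x_i)$. The system \cite[(4.8)]{AA} consists of the forward equation in \eqref{sys} and the condition
\begin{equation}\label{mf}
P_t=\bar\theta_x(t,X_t)+\sum_{i=1}^nG_{x_i}(\E X_T)\,\bar g^i_x(t,X_t).
\end{equation}

\begin{theorem}
Suppose that $(\sigma,h)$ satisfies \textup{(A0)}, that $(b,f)$ satisfies \textup{(A1)}, and that $G$ is $C^1$ with bounded gradient. Then, for every $T$ and $x_0$, the forward equation and \eqref{mf} have a solution $(X,P)$ with $P$ bounded and regular.
\end{theorem}

\begin{proof}
The minimum property gives
\[
H(t,x,x,\pi')\le H(t,x,x,\pi)+\langle b(t,x,x,\pi),\pi'-\pi\rangle .
\]
Since $b$ is bounded, (V) holds. For $\lambda$ in the closed ball of radius $|G_x|_0$, take $F=h+\langle\lambda,x\rangle$. Lemmas \ref{sup} and \ref{lip} hold uniformly in $\lambda$.

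Fix $\ep\le\ep_*$. By \eqref{mild} and the singular Gronwall inequality, the solution $v^{\ep,\lambda}$ of \eqref{diag} depends continuously on $\lambda$ in the supremum norm. Hence the mean $\E X_T^{\ep,\lambda}$ of the corresponding forward process is continuous in $\lambda$. Brouwer's theorem gives $\lambda_\ep=G_x(\E X_T^{\ep,\lambda_\ep})$.

Choose $\ep_k\to0$ along which $\lambda_{\ep_k}\to\lambda$ and the fields converge locally uniformly. By Lemma \ref{Pi}, $\Pi_t$ is affine in $\lambda$ with bounded coefficients, so the existence proof of Section \ref{s5} applies. It yields a solution of \eqref{sys} with $F=h+\langle\lambda,x\rangle$ and $\lambda=G_x(\E X_T)$. Its field is $p=\bar\theta+\sum_i\lambda_i\bar g^i$, and each summand is $C^1$ by Theorem \ref{linear}. This gives \eqref{mf}.
\end{proof}

For instance, the theorem applies when $U\subset\R^n$ is compact and convex, $\mathsf b=b_0(t,x)+u$ and $\mathsf f=f_0(t,x)+\frac12|u|^2$, with $b_0,f_0$ bounded, measurable in $t$ and uniformly H\"older in $x$ with any positive exponent.

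\end{document}
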